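# How far does the blessing of dimension go? Exact rate exponents for the noise level in models with many factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models split a covariance matrix into a low-rank signal and idiosyncratic noise. With a fixed number of factors, additional variables reveal the latent factors and make this split easy to estimate. We ask how much of this blessing of dimension survives when the number of factors $k$ is proportional to the sample size $n$, and possibly exceeds it. For Gaussian data with a common noise variance and dimension $p>n$ proportional to $n$, we show that the local minimax rate for the noise variance is $n^{-\omega+o(1)}$ at every limiting spectrum of the loadings. The exponent $\omega\in(0,1]$ is an explicit exit probability of planar Brownian motion. A single confidence interval has uniform coverage and attains this rate everywhere. When $k/n$ tends to a limit below one, the parametric exponent $\omega=1$ is reached exactly at an explicit critical dimension. When the limit exceeds one, adding variables raises the exponent only towards a ceiling below one. The lower bound rests on a total variation inequality for sample spectra, proved using Dyson Brownian motion.

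## 1 Introduction

A basic output of factor analysis is the division of variability between common factors and noise. This division determines the proportion of variance explained and enters most statements about uncertainty. Its theory in high dimensions has mostly been developed for a small number of factors.

Chattopadhyay, Zhang and Dunson (2024) exploit a blessing of dimension in that setting. Their FABLE procedure estimates the factors by a singular value decomposition and then fits conjugate regressions. For fixed $k$ and well-conditioned loadings, its error bound for the residual variances improves as both $n$ and $p$ grow. Their gene expression analysis, however, uses 30 factors for 205 samples. They also observe that the benefit of additional genes levels off, and suggest that a need for more factors may be responsible.

This raises a question that fixed-$k$ theory cannot address. *When there are too many factors to pre-estimate, what do additional variables contribute to separating signal from noise?*

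We answer this question for a common noise variance, with $k$, $n$ and $p$ proportional. Dimension then changes the exponent of the optimal rate, and we determine that exponent at every limiting spectrum. The noise variance remains estimable at a polynomial rate even when $k>n$, although a rank-$k$ fit leaves no residuals.

Earlier rates for this problem correspond to $\omega=1$. For fixed $k$, Passemier, Li and Yao (2017) obtain the rate $1/n$, and Chételat and Wells (2014) give a lower bound of that order. The estimator of Mestre (2008) allows eigenvalues of large multiplicity and has rate $1/n$ when the sample eigenvalues form separate clusters (Yao et al., 2013). Deitmar (2025) obtains rate $n^{-1+\epsilon}$ for spectral averages of functions holomorphic on a sufficiently large domain. To our knowledge, the optimal rate without separation was unknown.

Related difficulties arise in regression with unknown design covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). In particular, level curves of the function $U_T$ below appear in the work of Lu (2026) on linear functionals in that model. Our estimator follows the idea of El Karoui (2008) of fitting the Marchenko–Pastur equation. Its analysis uses the classical two-constants principle for analytic continuation; see Trefethen (2020), and Polyanskiy, Suresh and Wu (2017) for a related statistical use.

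The main difficulty is the lower bound. It is not enough to match smooth statistics of the sample spectrum, since an estimator could use the fine positions of the eigenvalues. Onatski, Moreira and Hallin (2013) control the full likelihood for a rank-one perturbation of the identity, whereas we must move a proportion of the eigenvalues of a nonspherical matrix. Our argument adapts the parabolic equation behind the coupling of Bourgade et al. (2016) and the eigenvector moment flow of Bourgade and Yau (2017), together with an observable of the type used by Bourgade (2022).

Section 2 describes the procedure and Section 3 states the main theorems. Section 4 evaluates the effect of dimension, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Proposed Methodology

### 2.1 Overview

We observe
$$
\mathbf Y=\mathbf M\Lambda^\top+\sigma E\in\mathbb R^{n\times p},
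$$
where $\mathbf M\in\mathbb R^{n\times k}$ and $E$ have independent standard Gaussian entries. The rows of $\mathbf Y$ have covariance $\Psi=\Lambda\Lambda^\top+\sigma^2\mathbb I_p$.

Write the eigenvalues of $\Lambda^\top\Lambda$ as $(p/k)\ell_1,\dots,(p/k)\ell_k$, and let $H$ be the empirical distribution of the $\ell_i$. With this scaling, the mean of $H$ is the average signal variance per variable. We require
$$
\ell_i\in S=[a,b],\qquad \sigma^2\in[\sigma_-^2,\sigma_+^2],
$$
where $0<a<b$ and $0<\sigma_-<\sigma_+$. For fixed $k$, the first requirement is the conditioning assumption used for FABLE.

Let $\Theta$ consist of all pairs $\theta=(\sigma^2,H)$ with $\sigma^2$ in this range and $H$ a probability measure on $S$. This space is compact in the weak topology. Let $\Theta_n\subset\Theta$ contain the pairs for which $H$ is the empirical distribution of $k$ points.

Residuals from pre-estimated factors are unsuitable when $k/n$ does not vanish. The best rank-$k$ fit is at least as close to $\mathbf Y$ as its projection on the columns of $\mathbf M$. Its mean squared residual is therefore at most $(1-k/n)_+\sigma^2+o_P(1)$. We use the whole spectrum instead.

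### 2.2 Fitting the Spectrum

The matrix $k\mathbf Y\mathbf Y^\top/(np)$ has the law of
$$
K=ZTZ^\top/n, \tag{1}
$$
where $Z\in\mathbb R^{n\times p}$ is standard Gaussian and $T=T_\theta=\operatorname{diag}(t_1,\dots,t_p)$. With $\nu=k\sigma^2/p$, the diagonal of $T_\theta$ consists of $p-k$ copies of $\nu$ and the values $\nu+\ell_i$.

For any positive diagonal $T$, define
$$
\zeta_T(w)=w+\frac1n\sum_l\frac{t_lw}{w-t_l},\qquad
U_T(w)=\frac1n\sum_l\frac{t_l^2}{|w-t_l|^2}.
$$
Direct calculation gives
$$
\operatorname{Im}\zeta_T(w)=\{1-U_T(w)\}\operatorname{Im}w,\qquad
\zeta_T'(w)=1-U_T(w)\quad\text{for real }w. \tag{2}
$$
For $z$ in the upper half-plane $\mathbb C^+$, the equation $\zeta_T(w)=z$ has a unique solution $w_T(z)\in\mathbb C^+$. The function $m_T=-1/w_T$ is the Stieltjes transform of a probability measure $\rho_T$, the Marchenko–Pastur law associated with $T$ (Silverstein and Bai, 1995).

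Let $\widehat m(z)=n^{-1}\operatorname{tr}(K-z)^{-1}$, and set
$$
\mathcal Z_n=\{z:\operatorname{Im}z\ge(\log n)^{-8},\ |z|\le\log n\},\qquad
\delta_n=e^{\sqrt{\log n}}/n.
$$
Our confidence interval $\mathcal C_n$ is the convex hull of
$$
\Big\{\sigma^2:\ \sup_{\mathcal Z_n}|\widehat m-m_{T_\theta}|\le\delta_n\ \text{ for some }\theta=(\sigma^2,H)\in\Theta_n\Big\}.
$$
The estimator $\widehat\sigma^2$ is its midpoint, or $\sigma_-^2$ if it is empty.

## 3 Theoretical Support

### 3.1 Setup and Assumptions

**Assumption 3.1.** As $n\to\infty$, we have $k/n\to\gamma\in(0,\infty)$ and $k/p\to r$, where $0<r<\min(1,\gamma)$.

**Assumption 3.2.** The parameter belongs to $\Theta_n$. The rank $k$ and the fixed constants $a,b,\sigma_-,\sigma_+$ are known.

For $\theta\in\Theta$ and $v\in\mathbb C$, put
$$
U_\theta(v)=\gamma\,\frac{r(1-r)\sigma^4}{|v|^2}
+\gamma\int\frac{(\ell+r\sigma^2)^2}{|v-\ell|^2}\,dH(\ell)\ \in(0,\infty]. \tag{3}
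$$
This is the limiting form of $U_{T_\theta}(\nu+v)$. It is lower semicontinuous and strictly decreasing in $|\operatorname{Im}v|$.

Let $W$ be planar Brownian motion started at $0$, and let $\tau_S$ be its hitting time of the segment $S$. Define
$$
\omega(\theta)=P\Big\{\min_{0\le u\le\tau_S}U_\theta(W_u)\le1\Big\},\qquad
\omega_*=\inf_{\theta\in\Theta}\omega(\theta). \tag{4}
$$
The data determine $\zeta_T(\nu+v)$ to accuracy about $1/n$ where $U_\theta(v)<1$. The noise eigenvalue lies at $v=0$, and unknown signal eigenvalues can lie anywhere in $S$. The probability (4) measures how much accuracy survives continuation to the origin.

### 3.2 Optimal Rates and Uncertainty Quantification

**Theorem 3.3.** Suppose Assumptions 3.1–3.2 hold.

(a) The coverage probability $P(\sigma^2\in\mathcal C_n)$ tends to one uniformly over $\Theta_n$.

(b) If the true parameters $\theta_n$ converge to $\theta_0\in\Theta$, then with probability tending to one,
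$$
|\widehat\sigma^2-\sigma_n^2|\le\operatorname{length}(\mathcal C_n)\le n^{-\omega(\theta_0)+o(1)}.
$$

For the converse, let $\overline P_\theta$ be the law of $\mathbf Y$ when $\Lambda$ has the singular values specified by $\theta$ and uniformly distributed left singular vectors.

**Theorem 3.4.** Suppose Assumption 3.1 holds. For every $\theta_0\in\Theta$, there are $\theta_n,\theta_n'\in\Theta_n$, both converging to $\theta_0$, such that
$$
|\sigma_n^2-\sigma_n'^2|\ge n^{-\omega(\theta_0)-o(1)},\qquad
\operatorname{TV}(\overline P_{\theta_n},\overline P_{\theta_n'})\to0.
$$

Consequently, every estimator errs by at least half this separation with probability at least $1/2-o(1)$, for some loadings matrix with parameter $\theta_n$ or $\theta_n'$. This includes randomized estimators, such as a draw from any exact or approximate posterior. An interval with uniform coverage $1-\alpha$ must contain both variances with $\overline P_{\theta_n}$-probability at least $1-2\alpha-o(1)$.

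Thus $\omega(\theta_0)$ is the exact local minimax exponent, both for estimation and for interval length when $\alpha<1/2$. By compactness of $\Theta$, the minimax rate over the whole class is $n^{-\omega_*+o(1)}$. The same exponents apply to the proportion of variance explained, $1-p\sigma^2/\operatorname{tr}\Psi$, because $\|\mathbf Y\|_F^2/(np)$ estimates $\operatorname{tr}\Psi/p$ at rate $1/n$.

### 3.3 Information in the Sample Spectrum

Theorem 3.4 follows from an inequality that does not require a factor structure. Let $Q_T$ be the joint law of all eigenvalues of (1).

**Theorem 3.5.** Fix $\kappa>1$ and $\varepsilon>0$, and suppose $1+1/\kappa\le p/n\le\kappa$. Let $T(s)$, $0\le s\le\Delta$, be a continuously differentiable path of diagonal matrices with diagonal entries in $[1/\kappa,\kappa]$. Suppose that, for every $s$, the set
$$
\Omega(s)=\{w:U_{T(s)}(w)<1+\varepsilon\}
$$
has distance at least $\varepsilon$ from the spectrum of $T(s)$. Then, for $n\ge n_0$,
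$$
\operatorname{TV}(Q_{T(0)},Q_{T(\Delta)})\le C(\log n)^C\int_0^\Delta
\bigg\{\sup_{w\in\Omega(s)}\Big|\sum_l\frac{\dot t_l(s)}{t_l(s)-w}\Big|+\max_l|\dot t_l(s)|\bigg\}\,ds, \tag{5}
$$
where $C$ and $n_0$ depend only on $\kappa$ and $\varepsilon$.

The distance condition excludes isolated spikes that would produce sample outliers. The usual bound from the Fisher information of the full data has integrand of order $\sqrt n\,\|\dot T\|_F$. Inequality (5) allows the motions of different eigenvalues to cancel, which gains nearly a factor of $n$ in our construction.

## 4 Quantifying the Blessing of Dimension

Adding variables, with the sample size, rank and signal per variable held fixed, corresponds to decreasing $r$.

**Proposition 4.1.** The exponent $\omega_*$ is positive, and the following statements hold.

(a) We have $\omega(\theta)=1$ if and only if $U_\theta(v)\le1$ for some $v\in(0,a]$. In particular, $\omega_*=1$ if and only if
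$$
\gamma\Big[\{r(1-r)\sigma_+^4\}^{1/3}+(a+r\sigma_+^2)^{2/3}\Big]^3\le a^2. \tag{6}
$$

(b) On the range $r\le1/2$, decreasing $r$ strictly increases $\omega(\theta)$ until it reaches one.

(c) If $\gamma\ge1$, the infimum $\omega_*$ is attained when $\sigma^2=\sigma_+^2$ and $H$ is the point mass at $b$.

(d) If $\gamma>1$ and $\beta=1-a/b$, then
$$
\sup_r\omega_*=\lim_{r\downarrow0}\omega_*=\frac{I(1)}{I(\sqrt\gamma)}<1,\qquad
I(x)=\int_\beta^x\frac{dy}{\sqrt{y(y-\beta)(\gamma-\beta y)}}.
$$

When $\gamma<1$, enough variables always restore the parametric exponent. The critical value of $p/k$ is asymptotic to $27\sigma_+^4/\{a^2(1-\gamma)^3\}$ as $\gamma\uparrow1$. At the ratios of the gene expression example, $(n,p,k)=(205,5300,30)$, condition (6) holds when $\sigma_+^2\le10a$ and fails when $\sigma_+^2\ge11a$.

When $\gamma>1$, additional variables continue to help, but the gain is bounded. For $k=2n$ and $b=2a$, the ceiling is approximately $0.78$. The weakest factors determine the threshold (6), whereas the strongest factors are least favourable once $k\ge n$.

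## 5 Discussion

The blessing of dimension does not require pre-estimation of the factors. It persists when factors outnumber observations, and its size is given by (4).

Our matching bounds concern Gaussian data with a common noise variance. The lower bound also applies to the larger model with diagonal noise covariance, but we have no matching upper bound there. We have not determined the $n^{o(1)}$ factors, and the limit in Proposition 4.1(d) is taken after $n\to\infty$. The interval $\mathcal C_n$ is a theoretical construction whose computation and finite-sample calibration we have not studied. It would be useful to find a posterior that attains these exponents at a computational cost comparable to FABLE.

# Supplementary Material

Sections A–C prove Theorems 3.3–3.5, Section D proves Proposition 4.1, and Section E contains the supporting lemmas. Throughout, $n$ is large and $c,C$ denote positive constants independent of $n$. We write $x\preccurlyeq y$ for $x\le C(\log n)^Cy$.

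## A Proof of Theorem 3.3

### A.1 Proof Strategy

Two parameters that fit the data have nearly equal functions $\zeta_T$ on the region where $U_T<1$. We remove the two noise poles from their difference and continue the resulting bound to the origin.

### A.2 Proof of part (a)

Lemma E.1(a) and Markov's inequality show that $\sup_{\mathcal Z_n}|\widehat m-m_{T_\theta}|\le\delta_n$ with probability tending to one, uniformly in the true parameter $\theta$. On this event $\sigma^2\in\mathcal C_n$. ∎

### A.3 Proof of part (b)

Let $\theta_n'\in\Theta_n$ be any deterministic sequence such that $T=T_{\theta_n}$ and $T'=T_{\theta_n'}$ satisfy $\sup_{\mathcal Z_n}|m_T-m_{T'}|\le2\delta_n$. Denote their noise eigenvalues by $\nu_n$ and $\nu_n'$. In view of the event in part (a), it suffices to prove that $|\nu_n-\nu_n'|\le n^{-\omega(\theta_0)+o(1)}$.

Fix a compact set $\mathcal K\subset\{U_{\theta_0}<1\}\setminus\mathbb R$, symmetric under conjugation. For $v\in\mathcal K\cap\mathbb C^+$, put $w=\nu_n+v$ and $z=\zeta_T(w)$. Since $U_T(w)\to U_{\theta_0}(v)$ uniformly, (2) shows that $z$ stays in a compact subset of $\mathbb C^+$. Hence $z\in\mathcal Z_n$ and $w=w_T(z)$.

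The point $w'=w_{T'}(z)$ satisfies $|1/w'-1/w|\le2\delta_n$, so $|w'-w|\le C\delta_n$. As $\zeta_{T'}(w')=\zeta_T(w)$, we obtain
$$
\sup_{v\in\mathcal K}|(\zeta_{T'}-\zeta_T)(\nu_n+v)|\le C\delta_n. \tag{S1}
$$

By (S1) and uniqueness of Cauchy transforms, every limit point of $\theta_n'$ gives the same limiting measure $\lim n^{-1}\sum_lt_l\delta_{t_l}$ as $\theta_0$. The smallest point of its support is $r\sigma_0^2$. Therefore $\nu_n'-\nu_n\to0$.

Fix a small $e>0$, and consider
$$
f_n(v)=v\,(v+\nu_n-\nu_n')\,(\zeta_{T'}-\zeta_T)(\nu_n+v).
$$
The noise poles are removable. Thus $f_n$ is analytic and uniformly bounded on $\{|v|\le1/e,\ \operatorname{dist}(v,S)\ge e\}$, and
$$
|f_n(0)|=\frac{p-k}{n}\,\nu_n^2\,|\nu_n-\nu_n'|.
$$
Let $q$ be the probability that $W$ hits $\mathcal K$ before the boundary of this region. Subharmonicity of $\log|f_n|$ and (S1) give $|f_n(0)|\le C\delta_n^q$.

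By Lemma E.3, $q\to\omega(\theta_0)$ as $\mathcal K$ exhausts $\{U_{\theta_0}<1\}\setminus\mathbb R$ and $e\downarrow0$. Since $\delta_n=n^{-1+o(1)}$, the result follows. ∎

## B Proof of Theorem 3.4

### B.1 Proof Strategy

We move the noise eigenvalue and compensate by moving a vanishing fraction of the signal eigenvalues. A conformal map supplies a motion for which the sum in (5) nearly cancels.

Under $\overline P_\theta$, the matrix $\mathbf Y$ is invariant under left and right orthogonal transformations. Its conditional law given its singular values does not depend on $\theta$. It therefore suffices to compare the laws $Q_{T_\theta}$.

### B.2 Proof for $\omega(\theta_0)=1$

Take any $\theta_n\to\theta_0$ and change only $\sigma^2$, by $1/(n\log n)$ in a permitted direction. For every fixed $\Lambda$, the Kullback–Leibler divergence is at most $Cnp/(n\log n)^2\to0$. Pinsker's inequality and averaging over $\Lambda$ give the result. ∎

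### B.3 Proof for $\omega(\theta_0)<1$

Fix a small $e>0$.

**Step 1: a ring domain.** Let $D_0$ be the component of the bounded open set $\{U_{\theta_0}>1\}$ containing $0$. Together with any point, it contains the vertical segment to the conjugate point. It is therefore symmetric and simply connected.

By (4), $1-\omega(\theta_0)$ is the probability that $W[0,\tau_S]\subset D_0$. Exhaust $D_0$ by images of concentric discs under its symmetric Riemann map, and recall that $W$ almost surely misses $a$ and $b$. We obtain a symmetric Jordan domain $D\ni0$ with analytic boundary and $\overline D\subset D_0$, and a compact interval $S'=[a',b']\subset D\cap(a,b)$, such that
$$
\omega':=P(W\text{ hits }\partial D\text{ before }S')\le\omega(\theta_0)+e.
$$

Let $\Phi$ map $D\setminus S'$ conformally onto $\{1<|z|<R\}$, with $S'$ corresponding to the inner circle. Normalize it to commute with conjugation. It extends continuously to $\partial D$ and maps each side of $S'$ monotonically onto a half-circle. Since $\log|\Phi|/\log R$ is the harmonic measure of $\partial D$, we have $|\Phi(0)|=R^{\omega'}$.

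**Step 2: a base parameter.** The map $(\mu,v)\mapsto\int|v-y|^{-2}d\mu(y)$ is jointly lower semicontinuous, as is seen by truncating the kernel. A strict lower bound on a compact set therefore survives small weak perturbations of $\mu$.

We can thus choose $\theta_1=(\sigma_1^2,H_1)$ arbitrarily close to $\theta_0$, with $\sigma_1^2<\sigma_+^2$, with $H_1$ finitely supported in $(a,b)$, and with $U_{\theta_1}>1$ on $\overline D$. The function $U_{\theta_1}$ is infinite at the atoms of $H_1$. Hence, for some $\varepsilon>0$,
$$
U_{\theta_1}>1+\varepsilon\quad\text{on the closed $\varepsilon$-neighbourhood of }\mathcal A=\overline D\cup\operatorname{supp}H_1. \tag{S2}
$$

**Step 3: a compensating density.** Put
$$
d=\lceil\log n/\log R\rceil,\qquad \Delta=n^{-\omega'-2e},\qquad N=\lfloor n^{1-e}\rfloor.
$$
For $s\in[0,\Delta]$, define
$$
E_s(v)=\frac{\Phi(s)^d}{\Phi(v)^d(v-s)},\qquad
\psi_s(y)=-\frac1\pi\operatorname{Im}E_s(y+i0),\quad y\in S'.
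$$
If $f$ is analytic near $\overline D$, Cauchy's theorem gives
$$
f(s)+\int_{S'}f\psi_s=\frac1{2\pi i}\oint_{\partial D}f(v)E_s(v)\,dv.
$$
We have $|\Phi(s)|^d\le Cn^{\omega'}$ because $d\Delta\to0$, while $|\Phi|^d\ge n$ on $\partial D$. Differentiating in $s$ yields
$$
\Big|f'(s)+\int_{S'}f\dot\psi_s\Big|\preccurlyeq n^{\omega'-1}\max_{\partial D}|f|. \tag{S3}
$$
Let $\|\cdot\|_{BV}$ be the supremum norm plus the total variation on $S'$. The boundary behaviour of $\Phi$ gives $\|\Phi(\cdot+i0)^{-d}\|_{BV}\le Cd$, and so
$$
\|\dot\psi_s\|_{BV}\preccurlyeq n^{\omega'}. \tag{S4}
$$

**Step 4: discretization.** Define the continuous density
$$
\varrho_s=\frac{N}{b'-a'}+(p-k)(\psi_s-\psi_0)\quad\text{on }S'.
$$
By (S4), the second term has $BV$ norm $\preccurlyeq n^{1-2e}$, and so is $o(N)$. Thus $\varrho_s>0$ and $\|1/\varrho_s\|_{BV}\le C/N$. Taking $f=1$ in (S3) shows that the total mass is $N+o(1)$.

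For $l=1,\dots,N$, define $y_l(s)$ by $\int_{a'}^{y_l(s)}\varrho_s=l-1/2$. These points are continuously differentiable in $s$, with $\dot y_l=V_s(y_l)$, where
$$
V_s(y)=-\frac{p-k}{\varrho_s(y)}\int_{a'}^y\dot\psi_s,\qquad
\|V_s\|_{BV}\preccurlyeq n^{\omega'+e}. \tag{S5}
$$
Split $S'$ into $N$ consecutive cells of unit mass, except that the last has mass $1+o(1)$. Each cell contains one $y_l$. Therefore
$$
\Big|\sum_l\phi(y_l)-\int\phi\varrho_s\Big|\le\|\phi\|_{BV}. \tag{S6}
$$

**Step 5: the path.** Let $\nu_1=k\sigma_1^2/p$. Give $T(s)-\nu_1\mathbb I_p$ the following diagonal entries:

- $p-k$ copies of $s$;
- the $N$ points $y_l(s)$;
- $k-N$ fixed points in $\operatorname{supp}H_1$, with empirical distribution tending to $H_1$.

Since $S'$ and $\operatorname{supp}H_1$ lie in $(a,b)$, we have $T(s)=T_{\theta(s)}$ with $\theta(s)\in\Theta_n$. Its noise variance is $\sigma_1^2+sp/k$, and $\theta(s)\to\theta_1$ uniformly in $s$.

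By lower semicontinuity, (S2) also holds for $U_{T(s)}(\nu_1+\cdot)$. Thus $\Omega(s)-\nu_1$ has distance at least $\varepsilon$ from $\mathcal A$. This set contains all the entries listed above, so Theorem 3.5 applies.

For $w\in\Omega(s)$, let $f$ be the primitive of $y\mapsto(y+\nu_1-w)^{-1}$ near $\overline D$ with $f(b')=0$. The functions $f,f',f''$ are bounded on $\overline D$, uniformly in $w$. Integration by parts gives
$$
\int f'V_s\varrho_s=(p-k)\int f\dot\psi_s.
$$
Combining this with (S3), (S5) and (S6), we obtain
$$
\Big|\sum_l\frac{\dot t_l}{t_l-w}\Big|
=\Big|(p-k)f'(s)+\sum_{l=1}^Nf'(y_l)V_s(y_l)\Big|
\preccurlyeq n^{\omega'+e}.
$$
The same bound holds for $\max_l|\dot t_l|$. Hence
$$
\operatorname{TV}(Q_{T(0)},Q_{T(\Delta)})\preccurlyeq\Delta\,n^{\omega'+e}=n^{-e},
$$
while the noise variances differ by at least $n^{-\omega(\theta_0)-3e}$. A diagonal argument with $e\downarrow0$ and $\theta_1\to\theta_0$ completes the proof. ∎

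## C Proof of Theorem 3.5

### C.1 Proof Strategy

We reserve two small independent portions of Gaussian noise. The last portion bounds the derivative of any probability in terms of the conditional mean velocity of the singular values. During the first portion, this velocity solves a dissipative equation. Dissipation removes its rapidly varying part, and resolvent estimates bound its local averages.

### C.2 Reduction to a Velocity

Fix $s$, write $T=T(s)$, and let $A$ denote the integrand in (5). Choose a constant $\tau>0$ with $4\kappa\tau\le1$ and $(1-2\kappa\tau)^2(1+\varepsilon)\ge1$. Let $B$ be an $n\times p$ matrix of standard Brownian motions, independent of $Z$. For $0\le u\le2\tau$, set
$$
X_u=n^{-1/2}\{Z(T-2\tau\mathbb I)^{1/2}+B_u\},\qquad
\dot X=\partial_sX_u=\tfrac12n^{-1/2}Z(T-2\tau\mathbb I)^{-1/2}\dot T.
$$
Then $X_uX_u^\top$ has law (1) with $T_u=T-(2\tau-u)\mathbb I$. Our choice of $\tau$ ensures that
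$$
U_{T_u}(w)<1\quad\Longrightarrow\quad w+2\tau-u\in\Omega(s). \tag{S7}
$$
In particular, Lemmas E.1 and E.2 apply uniformly to $T_u$.

Let $x_1>\dots>x_n>0$ be the singular values of $X_u$. The gradient $\nabla x_i$ with respect to the matrix is the outer product of the corresponding singular vectors. These gradients are orthonormal. Put $h_i(u)=\langle\nabla x_i(X_u),\dot X\rangle$, so that $\|h(u)\|\le\|\dot X\|_F$.

Let $F$ be any measurable function of the singular values taking values in $[0,1]$. Define $\widetilde F(X)=\mathbb EF(X+\sqrt{\tau/n}\,Z')$, where $Z'$ is standard Gaussian. This function is smooth, depends only on the singular values, and satisfies $\|\nabla\widetilde F\|_F\le\sqrt{n/\tau}$. Consequently,
$$
\partial_s\mathbb EF(X_{2\tau})=\mathbb E\sum_i\phi_i(x(\tau))\,h_i(\tau),\qquad
\sum_i\phi_i^2\le n/\tau, \tag{S8}
$$
where $\phi_i$ is the derivative of $\widetilde F$ in its $i$th singular value.

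### C.3 The Equation for the Conditional Velocity

Condition on $Z$. Almost surely the singular values remain distinct and positive, and they satisfy (Bru, 1989)
$$
dx=n^{-1/2}d\xi+\nabla\mathcal V(x)\,du,\qquad
\mathcal V(x)=\frac1{2n}\Big\{\sum_{i<j}\log(x_i^2-x_j^2)+(p-n)\sum_i\log x_i\Big\}.
$$
Here $\xi_i=\int\langle\nabla x_i,dB\rangle$ are independent standard Brownian motions. The drift is locally Lipschitz, so the path of $x$ is measurable with respect to $\mathcal G=\sigma(Z,\xi)$.

As an identity between functions of a matrix, the drift formula reads $(2n)^{-1}\operatorname{Lap}x_i=\partial_i\mathcal V(x)$. Differentiating it in the constant direction $\dot X$ gives
$$
(2n)^{-1}\operatorname{Lap}h=J(x)h,\qquad J=\operatorname{Hess}\mathcal V.
$$
Moreover, $\langle\nabla h_i,\nabla x_j\rangle=0$, because moving the matrix in the direction $\nabla x_j$ does not change its singular vectors. Itô's formula therefore gives
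$$
dh=J(x)h\,du+d\mathcal M,
$$
where the local martingale $\mathcal M$ has zero covariation with $\xi$.

Let $\mathcal U(u)$ be the fundamental matrix of the differential equation $\partial_u\bar h=J(x)\bar h$, and put $\bar h(u)=\mathcal U(u)h(0)$. We claim that
$$
\bar h(u)=\mathbb E\{h(u)\mid\mathcal G\}. \tag{S9}
$$
To prove this, stop when a singular value or a gap first becomes at most $1/j$. The stopping time is $\mathcal G$-measurable. Until then, $\mathcal U^{-1}(h-\bar h)=\int\mathcal U^{-1}d\mathcal M$ is a bounded martingale with zero covariation with $\xi$. By Itô's representation theorem, its stopped value has conditional mean zero given $\mathcal G$. Multiply by the stopped value of $\mathcal U$ and let $j\to\infty$. Dominated convergence, using $\|h\|\le\|\dot X\|_F$, proves (S9).

The function $\mathcal V$ is a sum of concave functions of $x_i-x_j$, $x_i+x_j$ and $x_i$. Retaining the first of these gives
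$$
\partial_u\|\bar h\|^2\le-\mathcal D(\bar h),\qquad
\mathcal D(\bar h)=\frac1n\sum_{i<j}\frac{(\bar h_i-\bar h_j)^2}{(x_i-x_j)^2}. \tag{S10}
$$

### C.4 Local Averages of the Velocity

With $G=(X_uX_u^\top-z)^{-1}$, define
$$
g_u(z)=\frac1n\sum_i\frac{2x_ih_i}{x_i^2-z}=\frac2n\operatorname{tr}(\dot X^\top GX_u).
$$
Gaussian regression gives $\mathbb E(\dot X\mid X_u)=\frac12X_u\dot TT_u^{-1}$. In the notation of Lemma E.1 for $T_u$, it follows that
$$
\mathbb Eg_u(z)=\frac1n\sum_l\dot t_l\,\mathbb Eq_l(z).
$$
Lemma E.1(b) and (S7) imply $|\mathbb Eg_u(z)|\preccurlyeq A/n$ on $\mathcal Z_n^+$.

Write $B_u=\sqrt u\,Z''$. By the resolvent identity, the gradient of $g_u(z)$ with respect to the standard Gaussian entries of $(Z,Z'')$ has norm
$$
\preccurlyeq\frac{\max_l|\dot t_l|}{n}\Big(1+\frac{\|Z\|+\|Z''\|}{\sqrt n}\Big)^3.
$$
The Gaussian Poincaré inequality now yields $\mathbb E|g_u(z)|^2\preccurlyeq A^2/n^2$.

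By (S9), $\bar g_u=\mathbb E(g_u\mid\mathcal G)$ is given by the same sum as $g_u$, with $\bar h$ in place of $h$. Jensen's inequality and the sub-mean inequality on discs of radius $(\log n)^{-8}/2$ give
$$
\mathbb E\sup_{\mathcal Z_n}|\bar g_u|^2\preccurlyeq A^2/n^2. \tag{S11}
$$

### C.5 Completion of the Proof

Put $L=(\log n)^2$ and $\eta=L^{-4}$, and define
$$
\alpha_{ij}=\frac{2x_j}{n\{(x_i^2-x_j^2)^2+\eta^2\}},\qquad
\alpha_i=\sum_j\alpha_{ij}.
$$
Let $\mathcal E_u$ be the event in Lemma E.2 for $X_uX_u^\top$. On this event,
$$
\alpha_i\ge cL,\qquad \alpha_{ij}\le\frac{C}{n(x_i-x_j)^2}\quad(i\ne j).
$$
Apply Cauchy–Schwarz to the identity
$$
\alpha_i\bar h_i=\sum_j\alpha_{ij}(\bar h_i-\bar h_j)+\eta^{-1}\operatorname{Im}\bar g_u(x_i^2+i\eta).
$$
Dividing its square by $\alpha_i$ and summing over $i$, we obtain on $\mathcal E_u$
$$
cL\|\bar h\|^2\le\mathcal D(\bar h)+Cn\eta^{-2}\sup_{\mathcal Z_n}|\bar g_u|^2.
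$$
Combining this with (S10) and $\|\bar h\|\le\|\dot X\|_F$ gives
$$
\partial_u\|\bar h\|^2\le-cL\|\bar h\|^2+Cn\eta^{-2}\sup_{\mathcal Z_n}|\bar g_u|^2+cL\|\dot X\|_F^2\,\mathbf 1_{\mathcal E_u^c}.
$$
We have $\mathbb E\|\dot X\|_F^4\le Cn^2A^4$ and $P(\mathcal E_u^c)\le Cn^{-10}$. Grönwall's inequality and (S11) therefore imply
$$
\mathbb E\|\bar h(\tau)\|^2\preccurlyeq A^2\{ne^{-cL\tau}+n^{-1}+n^{-4}\}\preccurlyeq A^2/n.
$$
By (S9), we may replace $h$ by $\bar h$ in (S8). Hence $|\partial_s\mathbb EF(X_{2\tau})|\preccurlyeq A$. Integrating over $s$ and taking the supremum over $F$ proves (5). ∎

## D Proof of Proposition 4.1

The sets $\{U_\theta>1\}$ lie in a common disc. Brownian motion leaves this disc before hitting $S$ with positive probability, so $\omega_*>0$.

**(a)** If $U_\theta(v)\le1$ at some $v\in(0,a]$, the same holds on the vertical line through $v$. The path must meet this line by time $\tau_S$, so $\omega(\theta)=1$. Otherwise $U_\theta>1$ on a neighbourhood of $[0,a]$. The path hits $S$ before leaving that neighbourhood with positive probability, so $\omega(\theta)<1$.

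For $v\in(0,a]$, expression (3) is largest when $\sigma^2=\sigma_+^2$ and $H$ is concentrated at $a$. Condition (6) follows from
$$
\min_{0<v<a}\Big\{\frac{c_1}{v^2}+\frac{c_2}{(a-v)^2}\Big\}=\frac{(c_1^{1/3}+c_2^{1/3})^3}{a^2}.
$$

**(b)** Indicate dependence on $r$ by a superscript. If $r'<r\le1/2$, then $U_\theta^{r'}\le(1-c)U_\theta^r$ for some $c\in(0,1)$. This proves monotonicity.

Suppose $\omega^r(\theta)<1$, and choose $y>0$ with $1<U_\theta^r(iy)<(1-c)^{-1}$. Both $[0,iy]$ and $[0,a]$ lie in $\{U_\theta^r>1\}$. With positive probability, $W$ visits a small neighbourhood of $iy$ and then first hits $S$, without leaving this set. Such paths contribute to $\omega^{r'}$ but not to $\omega^r$.

**(c)** The function $U_\theta$ increases with $\sigma^2$, so take $\sigma^2=\sigma_+^2$. Write $w=v+r\sigma^2$ and $t_+=b+r\sigma^2$. Suppose that (3) is at most one at $v$ when $H$ is concentrated at $b$. Since $\gamma\ge1$, we have $|w-t_+|\ge t_+$, or equivalently $|w|^2\ge2t_+\operatorname{Re}w$.

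It follows that $|wy-1|^2$ increases for $y\ge1/t_+$. Thus $t^2/|w-t|^2$ is maximized over $0<t\le t_+$ at $t_+$, and $U_\theta(v)\le1$ for every $H$. The point mass at $b$ therefore gives the smallest event in (4).

**(d)** For the parameter in (c), the set $\{U_\theta>1\}$ contains the disc $|v-b|<b\sqrt\gamma$. As $r\downarrow0$, it is contained in a concentric disc of radius $b\sqrt\gamma+o(1)$.

In the coordinate $x=1-v/b$, the required limit is thus the harmonic measure of $|x|=\sqrt\gamma$, seen from $x=1$, in the disc slit along $[0,\beta]$. The differential defining $I$ is single-valued on this domain and purely imaginary along the slit. It is also purely imaginary along the circle, where
$$
y(y-\beta)(\gamma-\beta y)=y^2|y-\beta|^2.
$$
Hence $\operatorname{Re}I$ is single-valued and harmonic, vanishes on the slit, and equals $I(\sqrt\gamma)$ on the circle. This gives the stated ratio. ∎

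## E Related Lemmas

In the first two lemmas, $K$ has law (1), the diagonal entries of $T$ lie in a fixed compact subset of $(0,\infty)$, and $p/n$ lies in a fixed compact subset of $(1,\infty)$. Put
$$
\mathcal Z_n^+=\{z:\operatorname{Im}z\ge(\log n)^{-8}/2,\ |z|\le2\log n\}.
$$

**Lemma E.1.** Let $Z_l$ be the $l$th column of $Z$, and set $q_l(z)=Z_l^\top(K-z)^{-1}Z_l/n$ and $w_*(z)=-1/\mathbb E\widehat m(z)$.

(a) For each fixed $j\ge2$, we have $\big\|\sup_{\mathcal Z_n}|\widehat m-m_T|\big\|_{L^j}\preccurlyeq1/n$.

(b) Uniformly in $l$ and $z\in\mathcal Z_n^+$, we have $U_T(w_*)<1$ and $|\mathbb Eq_l-(t_l-w_*)^{-1}|\preccurlyeq1/n$.

*Proof.* Fix $z\in\mathcal Z_n^+$ and write $G=(K-z)^{-1}$. For smooth functions of a standard Gaussian vector, Pisier's (1986) inequality states that
$$
\|F-\mathbb EF\|_{L^j}\le C_j\big\|\,\|\nabla F\|\,\big\|_{L^j}.
$$
Since $\nabla_Z\widehat m=-2n^{-2}G^2ZT$, it gives $\|\widehat m-\mathbb E\widehat m\|_{L^j}\preccurlyeq1/n$.

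The bounds $|\widehat m|\le1/\operatorname{Im}z$ and $\operatorname{Im}\widehat m\ge(\|K\|+|z|)^{-2}\operatorname{Im}z$ show that $|w_*|\preccurlyeq1$ and $1/\operatorname{Im}w_*\preccurlyeq1$. Gaussian integration by parts in $Z_l$ gives
$$
\mathbb Eq_l=\mathbb E\widehat m-t_l\,\mathbb E(\widehat m q_l)-t_ln^{-2}\,\mathbb E(Z_l^\top G^2Z_l).
$$
As $\|q_l\|_{L^2}\preccurlyeq1$, we obtain $|(1+t_l\mathbb E\widehat m)\mathbb Eq_l-\mathbb E\widehat m|\preccurlyeq1/n$. Dividing by $1+t_l\mathbb E\widehat m=(w_*-t_l)/w_*$ proves the estimate in (b).

Insert this estimate into the expectation of $1+z\widehat m=n^{-1}\sum_lt_lq_l$. The point $z_*=\zeta_T(w_*)$ then satisfies $|z_*-z|\preccurlyeq1/n$. In particular $\operatorname{Im}z_*>0$, so (2) gives $U_T(w_*)<1$.

Uniqueness of $w_T$ gives $\mathbb E\widehat m(z)=m_T(z_*)$. Thus $\|\widehat m(z)-m_T(z)\|_{L^j}\preccurlyeq1/n$ on $\mathcal Z_n^+$. The sub-mean inequality for $|\widehat m-m_T|^j$, on discs of radius $(\log n)^{-8}/2$, proves (a). ∎

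**Lemma E.2.** Suppose $\{U_T<1\}$ has distance at least $\varepsilon$ from the spectrum of $T$. Put $L=(\log n)^2$ and $\eta=L^{-4}$. With probability at least $1-Cn^{-10}$, every eigenvalue $\lambda$ of $K$ satisfies
$$
c\le\lambda\le C,\qquad \operatorname{Im}\widehat m(\lambda+i\eta)\ge cL\eta.
$$

*Proof.* With probability at least $1-2e^{-t^2/2}$, the singular values of $Z$ lie within $\sqrt n+t$ of $\sqrt p$ (Davidson and Szarek, 2001). This proves the first assertion.

Next we use Theorem 2.10 of Bandeira, Boedihardjo and van Handel (2023). For a centered Gaussian symmetric $d\times d$ matrix $\mathcal X$, let $\varsigma^2=\|\mathbb E\mathcal X^2\|$, and let $\upsilon^2$ be the operator norm of the covariance matrix of its entries. With probability at least $1-e^{-t^2}$, its spectrum lies within
$$
C\{(\varsigma\upsilon)^{1/2}(\log d)^{3/4}+\upsilon t\}
$$
of the spectrum of the corresponding free semicircular model.

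Apply this to the symmetric block matrix with off-diagonal block $ZT^{1/2}/\sqrt n$, for which $\varsigma\le C$ and $\upsilon\le Cn^{-1/2}$. The Dyson equation of the free model, at spectral parameter $x$, is
$$
g_0=\Big(x-n^{-1}\sum_lt_lg_l\Big)^{-1},\qquad g_l=(x-t_lg_0)^{-1}.
$$
It reduces to $\zeta_T(x/g_0)=x^2$, so the free spectrum is contained in $\{0\}\cup\pm\sqrt{\operatorname{supp}\rho_T}$. Taking $t=\log n$, we conclude that with the required probability every eigenvalue satisfies
$$
\operatorname{dist}(\lambda,\operatorname{supp}\rho_T)\le n^{-1/5}. \tag{S12}
$$

For such an eigenvalue, let $w=w_T(\lambda+i\eta)$. By (2), $U_T(w)=1-\eta/\operatorname{Im}w<1$, so $w$ has distance at least $\varepsilon$ from every $t_l$. It follows that $|w|\le C$, and that $U_T$ and $\zeta_T$ are $C$-Lipschitz within distance $\varepsilon/2$ of $w$.

Suppose $\operatorname{Im}w\le L\eta=L^{-3}$. Then $U_T(w)\le1-1/L$. Consequently $\zeta_T'=1-U_T\ge1/(2L)$ on a real interval of radius $c/L$ about $\operatorname{Re}w$. The image of this interval contains an interval of radius $c/(2L^2)$ about $\zeta_T(\operatorname{Re}w)=\lambda+O(L^{-3})$.

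This image is disjoint from $\operatorname{supp}\rho_T$, as in Silverstein and Choi (1995). Indeed, the local inverse of $\zeta_T$ extends $w_T$ across it with real values, which are nonzero because $U_T(0)=p/n>1$. This contradicts (S12).

Therefore $\operatorname{Im}m_T(\lambda+i\eta)=\operatorname{Im}w/|w|^2\ge cL\eta$. Finally, Lemma E.1(a) with a large moment shows that $\sup_{\mathcal Z_n}|\widehat m-m_T|\le n^{-1/2}$ outside an event of probability $Cn^{-10}$. ∎

**Lemma E.3.** The exponent $\omega(\theta)$ equals the probability that $W$ visits $\{U_\theta<1\}\setminus\mathbb R$ strictly before $\tau_S$.

*Proof.* This event is contained in the event in (4). For the converse, let $\tau_0$ be the first hitting time of the closed set $\{U_\theta\le1\}$.

Suppose $\tau_0<\tau_S$. The open vertical ray from $W_{\tau_0}$ pointing away from the real axis lies in $\{U_\theta<1\}\setminus\mathbb R$. Planar Brownian motion hits any ray from its starting point at arbitrarily small positive times, so the strong Markov property gives the required visit.

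Suppose $\tau_0=\tau_S$. Almost surely $W_{\tau_S}$ is interior to $S$, so $\tau_S$ ends an excursion of $\operatorname{Im}W$. It is therefore the first zero of $\operatorname{Im}W$ after some rational time. Each of these countably many zeros is independent of $\operatorname{Re}W$. By time reversal, $\operatorname{Re}W$ almost surely takes its value at such a zero at a sequence of earlier times increasing to it. Hence, shortly before $\tau_S$, the path visits the vertical line through $W_{\tau_S}$ at a nonreal point. At that point $U_\theta<1$. ∎
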